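# One Neuron or Uncomputably Many: A Sharp Threshold for Imitating CKA Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A CKA map records the Centered Kernel Alignment between every two layers of a network. Davari et al. (2022) showed experimentally that such a map can be steered towards a chosen target with little effect on the network's outputs. We determine how closely an arbitrary linear CKA map can be imitated, measuring error by the largest entrywise difference. There is a sharp threshold at $\varepsilon_*=3/2-\sqrt2\approx0.0858$. Every map is within $\varepsilon_*$ of the map of some representations with one neuron per layer. For every smaller positive tolerance, the width needed in the worst case grows faster than every computable function of the number of layers. The same constant separates polynomial time from undecidability when testing whether a heatmap is close to a CKA map. The lower bound uses the theorem $\mathrm{MIP}^*=\mathrm{RE}$ and no unproved hypothesis.

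## 1 Introduction

Neural networks are often compared through heatmaps of the similarity between their layers. The usual measure is linear CKA (Kornblith et al., 2019), and patterns in these maps have been read as signatures of an architecture. An example is the block structure of wide networks (Nguyen et al., 2021).

Davari et al. (2022) showed that such patterns can be manufactured. They computed the limit of a single CKA value when a subset of the examples is translated far along one direction. They also trained networks to display prescribed maps, and made wide networks display the maps of thin ones. Their experiments leave open how far this can go. Can a thin network imitate the map of any wide one, and how much accuracy does extra width buy?

Our contributions are as follows. In Sec. 3, Thm. 1 shows that one neuron per layer always achieves error $3/2-\sqrt2$, and that no computable width guarantees any smaller constant. The first statement takes a few lines, and the matching lower bound is the main result. Cor. 2 bounds the number of examples needed with nonlinear kernels. Cor. 3 and 4 show that the same constant governs the recognition of CKA maps. In Sec. 4 we transfer both bounds to ReLU networks, using an affine independence assumption for the upper bound.

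## 2 Background on CKA and Related Work

**CKA maps.** Let $X_i\in\mathbb R^{n\times d_i}$, for $i=1,\dots,L$, be nonzero column-centered representations of $n$ examples, and put $K_i=X_iX_i^\top$. Their *CKA map* is the $L\times L$ matrix

$$M_{ij}=\frac{\operatorname{tr}(K_iK_j)}{\|K_i\|_F\|K_j\|_F},\tag{1}$$

and their *width* is $\max_i d_i$. The distance between two maps is $\max_{i,j}|M_{ij}-M'_{ij}|$.

Any nonzero real positive semidefinite (PSD) $D\times D$ matrices can serve as the $K_i$, since $\mathbb R^D$ is isometric to the centered subspace of $\mathbb R^{D+1}$. So CKA maps are exactly the *completely positive semidefinite* matrices with unit diagonal (Laurent & Piovesan, 2015). Call a matrix *admissible* if it is PSD, entrywise nonnegative and has unit diagonal. Every CKA map is admissible.

**Manipulating CKA.** Csiszárik et al. (2021) lowered CKA by training while keeping accuracy. Yamins & Nayebi (2026) drive it to zero by duplicating neurons. Theiss et al. (2026) study the similarity scores reachable by function-preserving changes of a network with one hidden layer. One such change is adding a neuron with zero outgoing weights, which we use in Sec. 4. These results concern similarity to a fixed reference. We ask for all the similarities among $L$ representations at once.

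**Sizes of PSD factorizations.** Exact factorizations can require size $2^{\Omega(\sqrt L)}$ (Prakash et al., 2018; Gribling et al., 2017). For $L\ge10$ there is no bound at all, by non-closure results of Slofstra (2019) and Dykema et al. (2019). The closest work on entrywise approximation is Abbasi et al. (2020). They obtain factors of size logarithmic in $L$, with a bound that also depends on the traces of the original factors. Thm. 1 determines the tolerances at which a computable bound free of those traces exists.

**Entangled games.** Ji et al. (2020) proved that the entangled value of a game cannot be approximated by any algorithm. Through the conic description of Sikora & Varvitsiotis (2017), this already yields uncomputable factor sizes when the tolerance may shrink with $L$. Constant-gap undecidability is known for restricted games (Taller & Vidick, 2025; Cleve et al., 2026). What is new here, to our knowledge, is the exact tolerance at which uncomputability begins.

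**Borrowed ideas.** Replacing vectors by rank-one projections is the idea behind the rounding of Kempe et al. (2010). The lower bound adapts:

- noisy long codes and their decoding (Håstad, 2001; Taller & Vidick, 2025);
- the Grassmann and shortcode graphs, and the covering argument (Khot et al., 2017; Barak et al., 2019);
- multiplicative relaxations of projection games (Dinur & Steurer, 2014; Dinur et al., 2015);
- Lindeberg replacement (Mossel et al., 2010) and averaging over spectral cutoffs (Connes, 1976).

The forms we need are proved in the appendix.

## 3 The width needed to imitate a CKA map

For $\varepsilon>0$, let $W(L,\varepsilon)$ be the least $w$ such that every $L$-layer CKA map is within $\varepsilon$ of a CKA map of width at most $w$. The imitation may use any number of examples. The value is finite because the set of maps is totally bounded.

**Theorem 1.** *Let $\varepsilon_*=3/2-\sqrt2$.*

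*(a) Every admissible $L\times L$ matrix is within $\varepsilon_*$ of a CKA map of width one on $L+1$ examples. Hence $W(L,\varepsilon)=1$ for all $L$ and all $\varepsilon\ge\varepsilon_*$.*

*(b) If $0<\varepsilon<\varepsilon_*$ and $f:\mathbb N\to\mathbb N$ is computable, then $W(L,\varepsilon)>f(L)$ for all sufficiently large $L$.*

All proofs are in the appendix. The targets in part (b) are true CKA maps, so the only obstacle to imitating them is size. One neuron suffices for error $0.086$. For error $0.085$ and large $L$, a tower of exponentials of height $L$ does not.

The construction in part (a) replaces each entry $s$ by

$$\Big(1-\tfrac1{\sqrt2}+\tfrac s{\sqrt2}\Big)^2=s+\tfrac12(s-t)^2-\varepsilon_*,\qquad t=2-\sqrt2.\tag{2}$$

It is too high by $\varepsilon_*$ at $0$ and too low by $\varepsilon_*$ at $t$. The contrast between these two kinds of entries therefore falls from $t$ to $\sqrt2-1$.

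For part (b), we build the target from the measurements in a perfect strategy for an entangled game. We show that an imitation retaining more contrast than $\sqrt2-1$ yields a nontrivial solution of a relaxation of that game, in the dimension of the imitation. That dimension has no computable bound.

**Nonlinear CKA.** Kernel CKA is defined by (1), with the $K_i$ taken to be centered kernel matrices.

**Corollary 2.** *Let $\varepsilon$ and $f$ be as in Thm. 1(b). For all large $L$, some $L$-layer linear CKA map is farther than $\varepsilon$ from every kernel CKA map on at most $f(L)$ examples, whatever the widths and the PSD kernels.*

**Recognizing CKA maps.** Given a rational symmetric matrix with unit diagonal, the *$(\delta,\varepsilon)$-recognition problem* asks us to accept if it is within $\delta$ of some CKA map, and to reject if it is farther than $\varepsilon$ from every CKA map.

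**Corollary 3.** *Fix rationals $0<\delta<\varepsilon$. The $(\delta,\varepsilon)$-recognition problem is solvable in polynomial time if $\varepsilon>\varepsilon_*+\delta$. It is undecidable if $\varepsilon<\varepsilon_*$.*

**Corollary 4.** *The largest distance from an admissible $L\times L$ matrix to the set of CKA maps, of unrestricted width, tends to $\varepsilon_*$ as $L\to\infty$.*

## 4 Implications for networks

The translations of Davari et al. (2022) make one direction dominate a representation. One dominant direction per layer is enough to approach the threshold.

**Corollary 5.** *(a) Consider a fully connected ReLU network with biases and $L$ hidden layers, evaluated on $n\ge L+1$ examples. Suppose the examples are affinely independent at the input and in each of the first $L-1$ hidden layers. Let $M$ be admissible and $\delta>0$. Adding one neuron to each hidden layer can bring the CKA map of the hidden layers within $\varepsilon_*+\delta$ of $M$, without changing the output on any input.*

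*(b) The targets in Thm. 1(b) can be chosen to be CKA maps of the hidden layers of ReLU networks.*

## 5 Discussion and Conclusion

At resolution $3/2-\sqrt2$, a linear CKA map alone cannot certify that any representation has more than one neuron. At every finer resolution, some maps certify widths beyond every computable bound. No manipulation method of computable width can therefore guarantee a better constant on all targets.

The lower bound concerns worst-case targets with very many layers. It does not say that the maps of trained networks are hard to imitate. Our results use definition (1), rather than the unbiased minibatch estimator, and for nonlinear kernels they bound the number of examples rather than the width.

## A Proofs

Throughout, $\kappa=\sqrt2-1$ and $\rho=2\kappa<1$. We use

$$\varepsilon_*=\kappa^2/2,\qquad t=\rho/\sqrt2=\kappa+\kappa^2,\qquad \kappa^2+2\kappa=1.$$

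### A.1 Proof of Theorem 1(a)

If $M$ is admissible, then $(1-1/\sqrt2)\mathbf 1\mathbf 1^\top+M/\sqrt2$ is PSD with unit diagonal. It is therefore the Gram matrix of centered unit vectors $u_1,\dots,u_L\in\mathbb R^{L+1}$.

Use $u_i$ as the single neuron of layer $i$. The CKA values are $\langle u_i,u_j\rangle^2$, which is (2) at $s=M_{ij}\in[0,1]$. Since $t>1/2$, we have $0\le(s-t)^2/2\le t^2/2=2\varepsilon_*$. The error is thus at most $\varepsilon_*$. ∎

### A.2 Two lemmas on PSD matrices

A *$D$-block algebra* is a finite direct sum of real $D\times D$ matrix algebras. Its trace $\tau$ is a combination of the block traces with positive weights. Write $\langle A,B\rangle=\tau(A^\top B)$ and $\|A\|^2=\langle A,A\rangle$. For random $A$, write $\|A\|_{L^2}^2=\mathbb E\|A\|^2$.

The first lemma removes all dependence on the dimension from later estimates.

**Lemma 6.** *For every $\delta>0$ there is an integer $\Lambda$ with the following property. Given finitely many PSD $D\times D$ matrices $K_i$ of unit Frobenius norm, some $D$-block algebra contains elements $\tilde K_i$ with*

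$$0\preceq\tilde K_i\preceq\Lambda I,\qquad \tau(\tilde K_i)\le\|\tilde K_i\|=1,\qquad |\langle\tilde K_i,\tilde K_j\rangle-\operatorname{tr}K_iK_j|\le\delta.$$

*Proof.* Take an integer $r\ge\max(2,3/\delta)$ and put $\Lambda=r^r$. For $h\in\mathbb Z$, let $K_i^{(h)}$ be the spectral part of $K_i$ in the window $[r^h,r^{h+r})$. Define $\tilde K_i=\bigoplus_h r^{-h}K_i^{(h)}$, giving block $h$ the weight $r^{2h-1}$. Only finitely many blocks are nonzero.

Each positive eigenvalue lies in exactly $r$ windows, so $\|\tilde K_i\|=1$. The nonzero eigenvalues of $\tilde K_i$ lie in $[1,\Lambda]$, so $\tau(\tilde K_i)\le\tau(\tilde K_i^2)=1$.

In eigenbases, $\operatorname{tr}K_iK_j=\sum_{a,b}\lambda_a\mu_b\langle e_a,e'_b\rangle^2$. Passing to $\langle\tilde K_i,\tilde K_j\rangle$ multiplies each term by $1/r$ times the number of windows containing both eigenvalues. If their ratio lies in $[1/r,r]$, this factor is at least $1-1/r$. Otherwise $\lambda_a\mu_b\le(\lambda_a^2+\mu_b^2)/r$, and such terms sum to at most $2/r$. The total loss is at most $3/r$. ∎

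Now let $\omega,s_1,\dots,s_k$ be independent random variables with finite ranges, the $s_j$ identically distributed. Let $\mathbb E_j$ average over $s_j$. A function $K$ of these variables is the sum of the orthogonal components

$$\prod_{j\in J}(1-\mathbb E_j)\prod_{j\notin J}\mathbb E_j\,K,\qquad J\subseteq[k].$$

Let $K^{=d}$ be the sum of those with $|J|=d$, and set

$$\mathcal E(K)=\sum_{d\ge0\text{ even}}\kappa^{d-1}\|K^{=d}\|_{L^2}^2.$$

A sum of small independent terms has a nearly symmetric spectrum. The second lemma deduces that a PSD function can correlate with such a sum only if it has enough mass in even degrees.

**Lemma 7.** *Let $0<\delta\le1$. Let $K\succeq0$ take values in a block algebra, with $\mathbb E\tau(K)\le1$ and $\|K\|_{L^2}\le1$. Let $Z=\sum_j\Psi(\omega,s_j)$, where $\Psi$ takes symmetric values, $\mathbb E[\Psi\mid\omega]=0$ and $\|Z\|_{L^2}\le1$. If $k\,\mathbb E\tau(\Psi^4)\le(\delta/11)^{12}$, then*

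$$\mathbb E\langle K,Z\rangle\le\sqrt{\mathcal E(K)}\,\|Z\|_{L^2}+\delta.$$

*Proof.* Put $T=11/\delta$ and $\theta=T^{-3}$.

*Truncation.* Obtain $\Psi'$ from $\Psi$ by setting eigenvalues of absolute value above $\theta$ to zero, and then subtracting the mean given $\omega$. Put $\Psi'_j=\Psi'(\omega,s_j)$ and $Z'=\sum_j\Psi'_j$. Then

$$\|\Psi'\|_{\rm op}\le2\theta,\qquad \|Z'\|_{L^2}\le\|Z\|_{L^2},\qquad \|Z-Z'\|_{L^2}^2\le\theta^{-2}k\,\mathbb E\tau(\Psi^4)\le\theta^2.$$

*Positivity.* Define the even function

$$g(x)=\frac2\pi\int_0^T\frac{1-\cos vx}{v^2}\,dv.$$

Extending the integral to $\infty$ gives $|x|$. Hence $0\le g(x)\le|x|\le g(x)+2/T$.

The function $G=\sum_d\kappa^{(d-1)/2}K^{=d}$ is PSD. Indeed, $\sqrt\kappa\,G$ is the average of $K$ when each $s_j$ is kept with probability $\sqrt\kappa$ and otherwise resampled. Also $\mathbb E\tau(G)\le\kappa^{-1/2}\le2$. Let $B$ be the odd-degree part of $G$, so that $\|G-B\|_{L^2}^2=\mathcal E(K)$. Since $Z'\preceq g(Z')+(2/T)I$,

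$$\mathbb E\langle K,Z'\rangle=\mathbb E\langle G,Z'\rangle\le\sqrt{\mathcal E(K)}\,\|Z\|_{L^2}+\mathbb E\langle B,g(Z')\rangle+4/T.\tag{3}$$

It remains to bound the middle term.

*Derivatives.* Apply the odd function $\int_0^xg$ to a symmetric $A$, and let $\Theta(A)$ be the trace $\tau$ of the result. Then $\Theta'(A)[U]=\langle g(A),U\rangle$, and the higher derivatives satisfy

$$|\Theta''(A)[U,V]|\le2\|U\|\|V\|,\qquad |\Theta'''(A)[U,V,V']|\le T\|U\|_{\rm op}\|V\|\|V'\|.\tag{4}$$

For the first bound, the derivative of $A\mapsto g(A)$ multiplies entries in an eigenbasis by divided differences of $g$. These are at most $\sup|g'|\le2$, since $g'(x)=\frac2\pi\int_0^{Tx}\frac{\sin v}v\,dv$. For the second, Duhamel's formula for $e^{ivA}$ bounds the second derivative of $\cos(vA)$ in directions $U,V$ by $v^2\|U\|_{\rm op}\|V\|$. Integrating in $v$ gives the claim.

*Replacement.* Fix $u\in[0,1]$ and let $Y=Z'+uB$. The operator $2\mathbb E_j-1$ changes the sign of the components involving $s_j$. Since $Y$ has only odd degrees, applying these operators for $j=1,\dots,k$ turns $Y$ into $-Y$.

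Step $j$ replaces some $A_j+\Delta_j$ by $A_j-\Delta_j$, where $A_j$ does not depend on $s_j$ and $\mathbb E_j\Delta_j=0$. Here $\Delta_j=\Psi'_j+u\Phi_j$, and $\Phi_j$ is a signed sum of the components of $B$ involving $s_j$. Thus

$$\sum_j\|\Phi_j\|_{L^2}^2=\sum_{d\text{ odd}}d\,\kappa^{d-1}\|K^{=d}\|_{L^2}^2\le1,\qquad \sum_j\|\Psi'_j\|_{L^2}^2\le1.$$

Omitting the index $j$, Taylor's formula gives

$$\Theta(A+\Delta)-\Theta(A-\Delta)=2\Theta'(A)[\Delta]+\int_0^1(1-r)\big(\Theta''(A+r\Delta)-\Theta''(A-r\Delta)\big)[\Delta,\Delta]\,dr.$$

The first term has mean zero. Split $[\Delta,\Delta]$ as $[\Psi',\Psi'+2u\Phi]+u^2[\Phi,\Phi]$. By (4), the integral has absolute value at most

$$\tfrac23T\theta\,\|\Delta\|\,\|\Psi'+2u\Phi\|+2u^2\|\Phi\|^2.$$

Sum over $j$ and apply Cauchy–Schwarz. As $\Theta(-Y)=-\Theta(Y)$, we get $|\mathbb E\Theta(Z'+uB)|\le2T\theta+u^2$.

By (4) again, $|\Theta(Z'+uB)-\Theta(Z')-u\langle B,g(Z')\rangle|\le u^2\|B\|^2$. Using the previous bound at $u$ and at $0$, together with $\|B\|_{L^2}\le1$, gives

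$$u\,|\mathbb E\langle B,g(Z')\rangle|\le4T\theta+2u^2.$$

With $u=1/T$, the middle term of (3) is at most $6/T$. Replacing $Z'$ by $Z$ costs at most $\theta\le1/T$. The total error is at most $11/T=\delta$. ∎

### A.3 Projection games

We use the following form of the main theorem of Ji et al. (2020).

**Theorem ($\mathrm{MIP}^*=\mathrm{RE}$).** *An algorithm assigns to each Turing machine a finite two-player one-round game with rational question probabilities, such that:*

1. *If the machine halts, there are projective measurements $(Q_{q,a})_a$, one per question $q$, on a common finite-dimensional space. Whenever $q,q'$ are asked together, their measurements commute, and $Q_{q,a}Q_{q',a'}=0$ for each rejected answer pair $(a,a')$.*
2. *Otherwise, every finite-dimensional entangled strategy wins with probability at most $1/2$.*

Item 1 is their value-one projective, consistent and commuting strategy, restricted to the support of the reduced state. We regard the two players' questions as distinct. Doubling the dimension makes the matrices real.

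A *projection game* $\mathcal G$ is a rational probability distribution on finitely many edges $e=(x,y,\pi)$. Here $x\in\mathcal X$ and $y\in\mathcal Y$ have finite answer sets $A_x$ and $B_y$, and $\pi:A_x\to B_y$. A *perfect strategy* consists of real projective measurements $(P_{x,a})_a$ and $(Q_{y,b})_b$ on one nonzero finite-dimensional space, with $Q_{y,b}=\sum_{\pi(a)=b}P_{x,a}$ on every edge.

For a family of PSD matrices $F_{x,a}$, put $F_x=\sum_aF_{x,a}$ and $F_{e,b}=\sum_{\pi(a)=b}F_{x,a}$. Let $\lambda_D(\mathcal G)$ be the least $\lambda\ge0$ such that

$$\mathbb E_y\sum_b\big\|\mathbb E[F_{e,b}\mid y]\big\|_F^2\le\lambda^2\,\mathbb E_x\|F_x\|_F^2\tag{5}$$

for all real PSD $D\times D$ families. Summing over blocks shows that (5) also holds in every $D$-block algebra.

**Lemma 8.** *For each rational $\lambda_0>0$, an algorithm assigns to every Turing machine $\mathsf M$ a projection game $\mathcal G_{\mathsf M}$. If $\mathsf M$ halts, the game has a perfect strategy. Otherwise $\lambda_D(\mathcal G_{\mathsf M})<\lambda_0$ for all $D$.*

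*Proof.* Draw a question pair $x=(q,q')$ from the game above, and let $A_x$ be its set of accepted answer pairs. With probability $1/3$ each, take $y=q$, $y=q'$ or $y=*$. In the first two cases $\pi$ is the coordinate projection. The new question $*$ has a single answer. If the machine halts, $P_{x,(a,a')}=Q_{q,a}Q_{q',a'}$ gives a perfect strategy.

Suppose it does not halt. Consider a family with $\mathbb E_x\|F_x\|_F^2=1$ for which the left side of (5) is at least $1-\alpha$, where $0<\alpha<1$. Put $G_{y,b}=\mathbb E[F_{e,b}\mid y]$. One minus that left side equals

$$\mathbb E_e\sum_b\|F_{e,b}-G_{y,b}\|_F^2+\mathbb E_e\sum_{b\ne b'}\operatorname{tr}(F_{e,b}F_{e,b'}).$$

All terms are nonnegative, so each is $O(\alpha)$. In this proof, implied constants are computable from the game and independent of $D$.

Let $\sigma=\mathbb E_xF_x$ and $G_q=\sum_aG_{q,a}$. The edges to $*$ give $\|F_x-\sigma\|_F=O(\sqrt\alpha)$. Hence $\|G_q-\sigma\|_F=O(\sqrt\alpha)$ and $\|\sigma\|_F=1+O(\sqrt\alpha)$.

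Suppose $(a,a')$ is rejected at $x=(q,q')$, and let $e,e'$ be the edges to $q,q'$. Then $F_{e',a'}\preceq\sum_{b\ne a}F_{e,b}$. So $\operatorname{tr}(F_{e,a}F_{e',a'})=O(\alpha)$, and $\operatorname{tr}(G_{q,a}G_{q',a'})=O(\sqrt\alpha)$.

The matrix $\sigma'=\sigma+\sum_q|G_q-\sigma|$ dominates every $G_q$. For each $q$, add $\sigma'-G_q$ to one of the $G_{q,a}$. This gives PSD matrices $G'_{q,a}$ that sum to $\sigma'$ and lie within $O(\sqrt\alpha)$ of the $G_{q,a}$.

On the range of $\sigma'$, let both players use the measurements $\sigma'^{-1/2}G'_{q,a}\sigma'^{-1/2}$ and the state $\operatorname{vec}(\sigma')/\|\sigma'\|_F$. They answer $(a,a')$ with probability $\operatorname{tr}(G'_{q,a}G'_{q',a'})/\|\sigma'\|_F^2$. So they lose with probability $O(\sqrt\alpha)$. For a computable small $\alpha$ this contradicts item 2. Hence $\lambda_D^2\le1-\alpha$ for all $D$.

Finally, consider the product $\mathcal G\times\mathcal H$, whose edges are independent pairs of edges. Apply (5) in the first coordinate, for each fixed $(y,b)$ in the second. Then apply it in the second coordinate, for each fixed $x$ in the first. The intermediate families are PSD, so $\lambda_D(\mathcal G\times\mathcal H)\le\lambda_D(\mathcal G)\lambda_D(\mathcal H)$. Tensor products of perfect strategies are perfect. Take $\mathcal G_{\mathsf M}$ to be the $r$-th power of our game, where $(1-\alpha)^r<\lambda_0^2$. ∎

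### A.4 From an imitation to a solution of the game

**Proposition 9.** *For each $0<\varepsilon<\varepsilon_*$ there are a rational $\lambda_0>0$ and a computable function $L(\mathcal G)$ with the following property. If $\mathcal G$ has a perfect strategy, there is a CKA map $M$ with at most $L(\mathcal G)$ layers such that, whenever the map (1) of some PSD $D\times D$ matrices is within $\varepsilon$ of $M$, we have $\lambda_D(\mathcal G)\ge\lambda_0$.*

*Proof.* Choose the following rational constants in order. They depend only on $\varepsilon$.

- Take $\delta>0$ with $\varepsilon+2\delta\le\varepsilon_*$. Take $\Lambda$ from Lemma 6, and put $\beta=(\delta/33)^{12}$.
- Take $\eta>0$ and a power $p$ of $1/4$ with $4\sqrt\eta+p\le\delta$. Put $\Lambda_1=2\Lambda/\sqrt p$.
- Take $m$ so that $k=p2^m$ is an integer with $4\Lambda_1^2/k\le\beta/2$.
- Put $\beta_1=\beta p/4$, $\ \zeta=\min\{\eta,\ \beta_1\sqrt p/(4\Lambda_1^2)\}$ and $\lambda_0=\eta\beta_1^2/(4\Lambda_1^4)$.

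With $a_0=\max_x|A_x|$, set $N=\lceil2^{(m+1)a_0}/\zeta^2\rceil$ and $L(\mathcal G)=|\mathcal X|^N2^{a_0^N}$.

**Step 1: the target.** For $\mathbf x\in\mathcal X^N$ and $\mathbf a\in\prod_iA_{x_i}$, let $P_{\mathbf x,\mathbf a}=\bigotimes_iP_{x_i,a_i}$. The layers of $M$ are the distinct nonzero projections $\Pi=\sum_{\mathbf a\in E}P_{\mathbf x,\mathbf a}$, over all $\mathbf x$ and all sets $E$ of answer tuples. There are at most $L(\mathcal G)$ of them. Let $\overline{\operatorname{tr}}$ be the normalized trace on their space.

Suppose an imitation of dimension $D$ is given. Normalize its matrices, apply Lemma 6, and multiply the matrix of layer $\Pi$ by $(\overline{\operatorname{tr}}\,\Pi)^{1/2}$. Call the result $K(\Pi)$, and set $K(0)=0$. With $\varepsilon'=\varepsilon_*-\delta$, we have

$$0\preceq K(\Pi)\preceq\Lambda I,\qquad \tau(K(\Pi))\le\|K(\Pi)\|=(\overline{\operatorname{tr}}\,\Pi)^{1/2},$$

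$$\big|\langle K(\Pi),K(\Pi')\rangle-\overline{\operatorname{tr}}(\Pi\Pi')\big|\le\varepsilon'\,(\overline{\operatorname{tr}}\,\Pi\cdot\overline{\operatorname{tr}}\,\Pi')^{1/2}.\tag{6}$$

**Step 2: random layers.** Fix $h\in\{m,m+1\}$. Draw $x_1,\dots,x_N$ independently from the game. Let $C=(C_1,\dots,C_N)$ consist of tables $C_i:A_{x_i}\to\mathbb F_2^h$, and write $C(\mathbf a)=\sum_iC_i(a_i)$. For a list $S=(s_1,\dots,s_k)$ of points of $\mathbb F_2^h$, let

$$\Pi_0=\sum_{\mathbf a:\ C(\mathbf a)\in S}P_{\mathbf x,\mathbf a}.$$

Given $\mathbf x$, define the *planted* law of $C$ as follows.

1. Draw a uniform $i\in[N]$ and an edge $(x_i,y,\pi)$ conditioned on $x_i$.
2. Draw a uniform table $C^\circ:B_y\to\mathbb F_2^h$.
3. Put each $a\in A_{x_i}$ in a set $U$ independently with probability $\eta$.
4. Set $C_i(a)=C^\circ(\pi(a))$ for $a\notin U$. Draw all other entries of $C$ uniformly and independently.

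Write $\xi=(i,y,\pi,C^\circ,U)$. Define $\Pi=\Pi(\mathbf x,C,\xi,S)$ like $\Pi_0$, with $C_i$ replaced by $C^\circ\circ\pi$.

Let $\mu_{\mathbf x}(C)>0$ be the density of the planted law with respect to the uniform law. It is an average of $N$ terms, the $i$-th depending only on $C_i$. Each term has mean one and is at most $2^{ha_0}$. So for uniform $C$,

$$\mathbb E(\mu_{\mathbf x}-1)^2\le\zeta^2.\tag{7}$$

*From now on, unless stated otherwise, $C$ and $S$ are uniform and independent, and $\xi$ follows its planted conditional law given $(\mathbf x,C)$.*

A fixed point belongs to $S$ with probability $q_h=1-(1-2^{-h})^k$. We have $q_h\ge1-e^{-p/2}\ge p/4$, and a union bound gives $q_m\le2q_{m+1}$. Define

$$K_h(\mathbf x,C,S)=q_h^{-1/2}\,\mathbb E_\xi K(\Pi).$$

Since $\mathbb E_S\overline{\operatorname{tr}}\,\Pi=q_h$, for every fixed $\mathbf x$ we have

$$0\preceq K_h\preceq\Lambda_1I,\qquad \mathbb E\tau(K_h)\le1,\qquad \|K_h\|_{L^2}\le1.\tag{8}$$

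The events defining $\Pi$ and $\Pi_0$ can differ only when $a_i\in U$. The quantity $\overline{\operatorname{tr}}\sum_{\mathbf a:\,a_i\in U}P_{\mathbf x,\mathbf a}$ lies in $[0,1]$ and has planted mean $\eta$. By (7), its mean under the present law is at most $\eta+\zeta\le2\eta$. Averaging over $S$ gives

$$\mathbb E\,\overline{\operatorname{tr}}\big((\Pi-\Pi_0)^2\big)\le4\eta\,q_h.\tag{9}$$

**Step 3: two kinds of entries.** Draw $(C',S')$ with $h=m+1$. Obtain $(C,S)$ by deleting the last bit of every entry, and then resampling each $s_j$ independently with probability $1-\rho$.

If $C'(\mathbf a)\in S'$, then $C(\mathbf a)\in S$ with probability at least $\rho$. Hence

$$\frac{\mathbb E\,\overline{\operatorname{tr}}(\Pi_0\Pi_0')}{\sqrt{q_mq_{m+1}}}\ge\rho\sqrt{\frac{q_{m+1}}{q_m}}\ge t.$$

Draw $\xi$ and $\xi'$ conditionally independently. Then (6), (9) and Cauchy–Schwarz give

$$I_*:=\mathbb E\langle K_m(\mathbf x,C,S),K_{m+1}(\mathbf x,C',S')\rangle\ge t-4\sqrt\eta-\varepsilon'.$$

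For the second kind of entry, translate all points of $S$ by one uniform $v\in\mathbb F_2^h$. For any $\xi'$ we have $\mathbb E_v\Pi(\mathbf x,C,\xi',S+v)\preceq k2^{-h}I\preceq pI$. So (6) gives

$$I_h:=\mathbb E\langle K_h(\mathbf x,C,S),K_h(\mathbf x,C,S+v)\rangle\le p+\varepsilon'.$$

Since $t-2\varepsilon_*=\kappa$, these bounds imply

$$I_*-\tfrac12(I_m+I_{m+1})\ge\kappa+\delta.\tag{10}$$

**Step 4: Fourier analysis.** View $(C,S)$ as a binary matrix with $h$ rows, whose last $k$ columns are the $s_j$. Its characters are indexed by binary matrices $\Gamma$ of the same shape. Let $\deg\Gamma$ count the nonzero columns among the last $k$. This is the degree of Sec. A.2, with $\omega=(\mathbf x,C)$. Call $\Gamma$ *balanced* if those $k$ columns sum to zero. Then

$$I_h=\mathbb E_{\mathbf x}\sum_{\Gamma\text{ balanced}}\|\hat K_h(\Gamma)\|^2,\qquad I_*=\mathbb E_{\mathbf x}\sum_\Gamma\rho^{\deg\Gamma}\langle\hat K_m(\Gamma),\hat K_{m+1}(\Gamma^+)\rangle,$$

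where $\Gamma^+$ is $\Gamma$ with a zero row appended.

Applying one invertible linear map of $\mathbb F_2^h$ to all entries of $C$, $C^\circ$ and $S$ preserves both $\Pi$ and the planted law. Thus $K_h$ is invariant under $GL_h(\mathbb F_2)$, and $\hat K_h(\Gamma)$ depends only on the row space of $\Gamma$. So does $\deg\Gamma$.

A row space of dimension $r\le h$ belongs to $n_h=\prod_{j=0}^{r-1}(2^h-2^j)$ matrices with $h$ rows. For $r\le m$ we have $n_{m+1}\ge2^rn_m$. Consequently, for any $A$ and $B$,

$$n_m\langle A,B\rangle\le\tfrac12\,2^{-r/2}\big(n_m\|A\|^2+n_{m+1}\|B\|^2\big).$$

Apply this to each row space in the formula for $I_*$. By (10), for one $h\in\{m,m+1\}$, which we now fix,

$$\mathbb E_{\mathbf x}\sum_\Gamma\Big(\rho^{\deg\Gamma}2^{-\operatorname{rank}(\Gamma)/2}-\mathbf 1[\Gamma\text{ balanced}]\Big)\|\hat K_h(\Gamma)\|^2\ge\kappa+\delta.\tag{11}$$

Every matrix of degree zero is balanced. So is every matrix of rank one and even degree, because its nonzero columns are equal. The coefficient in (11) is therefore bounded as follows, where $d=\deg\Gamma$.

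| Type of $\Gamma$ | Upper bound on the coefficient |
|---|---|
| $d$ even, balanced | $0\le\kappa-\kappa^{d+1}$ |
| $d$ even, unbalanced (so $d\ge2$ and rank $\ge2$) | $\rho^2/2=\kappa-\kappa^3\le\kappa-\kappa^{d+1}$ |
| $d=1$, rank $1$ | $\rho/\sqrt2=\kappa+\kappa^2$ |
| $d=1$, rank $\ge2$ | $\rho/2=\kappa$ |
| $d\ge3$ odd | $\rho^3/\sqrt2=(12\sqrt2-16)\kappa<\kappa$ |

Let $Z$ be the part of $K_h$ of degree one and rank one, and put $\ell=\|Z\|_{L^2}^2$. The table and (8) turn (11) into $\kappa^2(\ell-\mathcal E(K_h))\ge\delta$. In particular, $\ell-\mathcal E(K_h)\ge\delta$.

Since $K_h$ is symmetric in the $s_j$, we can write $Z=\sum_j\Psi(\mathbf x,C,s_j)$ with $\mathbb E[\Psi\mid\mathbf x,C]=0$. If $k\,\mathbb E\tau(\Psi^4)\le\beta$, then Lemma 7 with $\delta/3$ gives

$$\ell=\mathbb E\langle K_h,Z\rangle\le\tfrac12\big(\ell+\mathcal E(K_h)\big)+\delta/3,$$

a contradiction. Hence

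$$k\,\mathbb E\tau(\Psi^4)>\beta.\tag{12}$$

**Step 5: large Fourier coefficients.** Put $H=2^h-1$. A matrix $\Gamma$ of degree one and rank one has the form $z(\gamma,e_j)^\top$. Here $z\ne0$, $j\in[k]$, and $\gamma$ is the indicator vector of a tuple of subsets $\gamma_i\subseteq A_{x_i}$.

Let $J(C,S)$ be any function with symmetric values that is invariant under $GL_h(\mathbb F_2)$ and under permutations of $S$. Then

$$J^\sharp(\gamma):=\sqrt{kH}\;\hat J\big(z(\gamma,e_j)^\top\big)$$

does not depend on $z$ or $j$. Parseval's identity $\sum_\Gamma\hat J(\Gamma)^2=\mathbb EJ^2$ gives

$$\sum_\gamma J^\sharp(\gamma)^2\preceq\mathbb EJ^2.\tag{13}$$

Let $R_{\mathbf x}=K_h(\mathbf x,\cdot,\cdot)^\sharp$ and $V_{\mathbf x}=\sum_\gamma R_{\mathbf x}(\gamma)^2$. By (8) and (13),

$$V_{\mathbf x}\preceq\Lambda_1^2I,\qquad\tau(V_{\mathbf x})\le1.\tag{14}$$

Set $\varphi(u)=\sum_\gamma R_{\mathbf x}(\gamma)(-1)^{\gamma\cdot u}$, so that $\mathbb E_u\varphi(u)^2=V_{\mathbf x}$. Comparing Fourier coefficients shows that, for any $z\ne0$,

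$$\varphi(u)=\sqrt H\;\mathbb E\Big[K_h\cdot k^{-1/2}\sum_j(-1)^{z\cdot s_j}\ \Big|\ \mathbf x,\ z^\top C=u\Big].$$

Hence $\|\varphi(u)\|_{\rm op}\le\sqrt H\Lambda_1$. Moreover,

$$\Psi(\mathbf x,C,s)=(kH)^{-1/2}\sum_{z\ne0}\varphi(z^\top C)(-1)^{z\cdot s}.$$

Expand $\tau(\Psi^4)$ and average over $s$. Only quadruples with $z_1+z_2+z_3+z_4=0$ remain. Linearly independent vectors $z$ give independent uniform rows $z^\top C$. There are three cases for the expected trace of the product of the four values of $\varphi$.

- *All four are equal.* There are $H$ such quadruples. Each contributes $\mathbb E\tau(\varphi^4)\le H\Lambda_1^2$.
- *They form two distinct pairs.* There are at most $3H^2$. Since $\tau(ABAB)\le\tau(A^2B^2)$ for symmetric $A,B$, each contributes at most $\tau(V_{\mathbf x}^2)\le\Lambda_1^2$.
- *All are distinct.* There are at most $H^3$. Here $z_1,z_2,z_3$ are linearly independent, so each contributes exactly $\sum_\gamma\tau(R_{\mathbf x}(\gamma)^4)$.

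Therefore

$$k\,\mathbb E\tau(\Psi^4)\le\frac{4\Lambda_1^2}k+\frac Hk\,\mathbb E_{\mathbf x}\sum_\gamma\tau(R_{\mathbf x}(\gamma)^4).$$

As $H/k\le2/p$, (12) and the choice of $m$ give

$$\mathbb E_{\mathbf x}\sum_\gamma\tau(R_{\mathbf x}(\gamma)^4)\ge\beta_1.\tag{15}$$

**Step 6: decoding.** Let $\mathbf y=(i,y,(x_j)_{j\ne i})$. Let $C^{\mathbf y}$ be $C$ with its $i$-th table replaced by $C^\circ$. Because $\sum_{\pi(a)=b}P_{x_i,a}=Q_{y,b}$, the projection $\Pi$ depends only on $(\mathbf y,C^{\mathbf y},S)$. It does not otherwise depend on $x_i$ or $\pi$.

Apply $\sharp$ to the function $(C^{\mathbf y},S)\mapsto q_h^{-1/2}K(\Pi)$, and call the result $R'_{\mathbf y}$. Its argument $\gamma'$ has $\gamma'_i\subseteq B_y$. By (13), the matrix $\sum_{\gamma'}R'_{\mathbf y}(\gamma')^2$ also satisfies the bounds (14).

Adding one vector $v$ to all entries of $C^\circ$ and $S$ leaves $\Pi$ unchanged. If $\gamma'_i=\emptyset$, it multiplies the character of $z(\gamma',e_j)^\top$ by $(-1)^{z\cdot v}$. Hence

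$$R'_{\mathbf y}(\gamma')=0\quad\text{whenever }\gamma'_i=\emptyset.\tag{16}$$

Obtain $\gamma^\pi$ from $\gamma$ by replacing $\gamma_i$ with the set of $b\in B_y$ that have an odd number of preimages in $\gamma_i$. The Fourier coefficients of $\mu_{\mathbf x}K_h$ are expectations under the planted law. If $U$ meets $\gamma_i$, the character involves a fresh uniform entry on which $\Pi$ does not depend, and the expectation vanishes. Otherwise the character becomes that of $\gamma^\pi$. Thus

$$(\mu_{\mathbf x}K_h)^\sharp(\gamma)=\mathbb E_{i,y,\pi\mid\mathbf x}\,(1-\eta)^{|\gamma_i|}R'_{\mathbf y}(\gamma^\pi).\tag{17}$$

Apply (13) to $(\mu_{\mathbf x}-1)K_h$. By (7) and the pointwise bound $\|K_h\|^2\le4/p$,

$$\sum_\gamma\|(\mu_{\mathbf x}K_h)^\sharp(\gamma)-R_{\mathbf x}(\gamma)\|^2\le4\zeta^2/p.$$

Also $\sum_\gamma\|R_{\mathbf x}(\gamma)^3\|^2\le\Lambda_1^4$ by (14). So replacing one factor in (15) by (17) costs at most $2\zeta\Lambda_1^2/\sqrt p\le\beta_1/2$. This gives

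$$\mathbb E\sum_\gamma(1-\eta)^{|\gamma_i|}\,\tau\big(R_{\mathbf x}(\gamma)^3R'_{\mathbf y}(\gamma^\pi)\big)\ge\beta_1/2.$$

We have $\tau(R^3R')\le\|R^2\|\,\tau(R^2R'^2)^{1/2}$ and $\sum_\gamma\|R_{\mathbf x}(\gamma)^2\|^2\le\Lambda_1^2$. Cauchy–Schwarz then yields

$$\mathbb E\sum_\gamma(1-\eta)^{2|\gamma_i|}\,\big\langle R_{\mathbf x}(\gamma)^2,R'_{\mathbf y}(\gamma^\pi)^2\big\rangle\ge\frac{\beta_1^2}{4\Lambda_1^2}.\tag{18}$$

Condition on $i$ and $(x_j)_{j\ne i}$. The edge $(x_i,y,\pi)$ then has the distribution of the game. Define the PSD families

$$F_{x_i,a}=\sum_{\gamma:\,a\in\gamma_i}\frac{R_{\mathbf x}(\gamma)^2}{|\gamma_i|},\qquad F'_{y,b}=\sum_{\gamma':\,b\in\gamma'_i}\frac{R'_{\mathbf y}(\gamma')^2}{|\gamma'_i|}.$$

By (14), $\|F_{x_i}\|\le\Lambda_1$ and $\sum_b\|F'_{y,b}\|^2\le\|\sum_bF'_{y,b}\|^2\le\Lambda_1^2$. So (5) and Cauchy–Schwarz give

$$\mathbb E\sum_a\langle F_{x_i,a},F'_{y,\pi(a)}\rangle\le\lambda_D(\mathcal G)\,\Lambda_1^2.\tag{19}$$

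The same bound holds after removing the conditioning.

Expand the left side of (19). All terms are nonnegative, so we may keep only those with $\gamma'=\gamma^\pi$. By (16), each nonzero term of (18) has $\gamma_i^\pi\ne\emptyset$. At least $|\gamma_i^\pi|$ elements of $\gamma_i$ map into $\gamma_i^\pi$. The corresponding inner product therefore appears in (19) with weight at least

$$1/|\gamma_i|\ge\eta(1-\eta)^{2|\gamma_i|}.$$

Comparing (18) with (19) gives $\lambda_D(\mathcal G)\ge\eta\beta_1^2/(4\Lambda_1^4)=\lambda_0$. ∎

### A.5 Proof of Theorem 1(b)

We may assume that $f$ is positive and nondecreasing. Take $\lambda_0$ and $L(\cdot)$ from Prop. 9, and the games $\mathcal G_{\mathsf M}$ from Lemma 8.

By Kleene's recursion theorem, there is a computable sequence of machines $\mathsf M_1,\mathsf M_2,\dots$ in which $\mathsf M_j$ behaves as follows. From the descriptions of the machines, it computes

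$$L_j=j+\max_{i\le j}L(\mathcal G_{\mathsf M_i}),$$

and likewise $L_{j+1}$. It puts $D_j=L_jf(L_{j+1})$ and halts exactly when $\lambda_{D_j}(\mathcal G_{\mathsf M_j})<\lambda_0$. This inequality is a first-order statement over the reals, so it is decidable by Tarski's theorem.

If $\mathsf M_j$ did not halt, Lemma 8 would make the inequality true, and $\mathsf M_j$ would halt. So it halts. The inequality therefore holds, and $\mathcal G_{\mathsf M_j}$ has a perfect strategy. Prop. 9 then gives a map with at most $L_j$ layers that no $D_j\times D_j$ matrices imitate within $\varepsilon$.

For $L_j\le L\le L_{j+1}$, extend this map to $L$ layers by repeating a layer. In an imitation of width at most $f(L)$, the matrices for the original layers have ranges spanning at most $L_jf(L)\le D_j$ dimensions. Restricting to that span, and padding with zeros, gives a contradiction. Since $L_j$ increases to infinity, $W(L,\varepsilon)>f(L)$ for all $L\ge L_1$. ∎

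### A.6 Proofs of the corollaries

**Corollary 2.** A centered PSD kernel matrix on $n$ examples has rank below $n$. So every kernel CKA map on $n$ examples is a linear CKA map of width below $n$. Apply Thm. 1(b). ∎

**Corollary 3.** The distance to the admissible matrices is a bounded semidefinite program, with $(I+\mathbf 1\mathbf 1^\top)/2$ strictly feasible. It can be computed to any fixed accuracy in polynomial time. On inputs that must be accepted, the distance is at most $\delta$. On inputs that must be rejected, it is at least $\varepsilon-\varepsilon_*$, by Thm. 1(a). This proves the first claim.

Suppose an algorithm solves the problem for some $\varepsilon<\varepsilon_*$. Choose rationals $\varepsilon<\varepsilon_1<\varepsilon_2<\varepsilon_*$. Given $L$, take a finite rational grid of symmetric unit-diagonal matrices that approximates every CKA map within $\min(\delta,\varepsilon_2-\varepsilon_1)$.

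For each grid point, run the algorithm in parallel with a search for rational representations whose map is at distance less than $\varepsilon_1$. Stop when the algorithm rejects or the search succeeds. One of these happens, because a point for which the search never succeeds is at distance at least $\varepsilon_1$ from every map.

A grid point within $\delta$ of a CKA map is never rejected. So the largest width found is a computable upper bound on $W(L,\varepsilon_2)$. This contradicts Thm. 1(b). ∎

**Corollary 4.** The largest distance is nondecreasing in $L$, as one sees by repeating a row and column. It is at most $\varepsilon_*$ by Thm. 1(a). Suppose its limit were $\varepsilon_0<\varepsilon_*$. The semidefinite program above would then solve the recognition problem whenever $\varepsilon_0+\delta<\varepsilon<\varepsilon_*$, contradicting Cor. 3. ∎

**Corollary 5.** (a) Place the vectors $u_i$ of Sec. A.1 in the centered subspace of $\mathbb R^n$, and let $c>0$. By affine independence, a new neuron in layer $i$ can have preactivations $c(u_i+\mathbf 1)\ge0$ on the examples. Give it zero outgoing weights, so the output is unchanged. The centered Gram matrix of the layer becomes $K_i+c^2u_iu_i^\top$. As $c\to\infty$, the CKA map converges to the one in Thm. 1(a).

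(b) Take a target for a tolerance strictly between $\varepsilon$ and $\varepsilon_*$. Add a small positive multiple of $I-\frac1n\mathbf 1\mathbf 1^\top$ to each $K_i$, so that the new map is still a valid target for $\varepsilon$. Each representation now has centered rank $n-1$, so its rows are affinely independent.

Take the standard basis of $\mathbb R^n$ as inputs. On these examples, each representation is an affine image of the preceding one. Shift each neuron by a constant to make its values nonnegative. This leaves CKA unchanged and makes the ReLU act as the identity. ∎
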